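# A Short Proof that Regret-based Optimal Recommendation Sets Are Myopically Optimal Noiseless Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Viappiani and Boutilier showed that a set of $k$ products with least setwise max regret is also a myopically optimal choice query. Their setting has a finite product space, allows any $k$ products to be shown together, and has the user select a most preferred one. Their proof overlays two partitions of utility space and compares regrets on the resulting $k^2$ regions. We prove the same theorem in six sentences, directly from the definitions, by fixing a regret threshold and tracking which products meet it. The proof needs no lemma, no overlay and no case distinction. It holds for arbitrary utility functions and any way of breaking ties.

**Categories and Subject Descriptors:** I.2 [**Artificial Intelligence**]: Miscellaneous

**General Terms:** Theory

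**Keywords:** minimax regret, recommendation sets, choice queries, preference elicitation

## 1. INTRODUCTION

A recommender system that displays several products may have either of two purposes. It may be making a final *recommendation*, in which case the display should contain something good for every user consistent with its beliefs. Or it may be posing a *query*, in which case the user's selection should enable a good recommendation afterwards, possibly of a product that was never displayed.

Viappiani and Boutilier [6, Theorem 1] proved that, under minimax regret and with error-free selections, the best recommendation set of size $k$ is also a best single query of size $k$. Their argument transforms a query into a new set by collecting the recommendations that would follow its answers. The work lies in a lemma bounding the regret of this new set. They prove it by intersecting the partitions of utility space induced by the old and new sets, and comparing two regret expressions region by region.

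In this paper, we show that the second partition is unnecessary. That partition records each user's *favorite* in the new set. The theorem requires only that the new set contain something *good enough* for her, and her answer to the old query already points to such a product. We keep Viappiani and Boutilier's idea of collecting one product per answer, and remove the machinery around it. The theorem is theirs, and our contribution is the shorter proof.

## 2. BACKGROUND

We first fix the model, then review the closest earlier results. None of these results is used in our proofs.

### 2.1 Underlying Decision Problem

Let $\mathbf{X}$ be a finite set of *products*, and fix $k$ with $1\le k\le|\mathbf{X}|$. A *slate* is a $k$-element subset of $\mathbf{X}$. Let $W$ be a nonempty set of feasible utility parameters, which we call *users*. User $w$ has utility $u(\mathbf{x};w)\in\mathbf{R}$ for product $\mathbf{x}$. We impose no structure on $W$ or $u$, so the additive and linear models of [6] are special cases.

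Single recommendations are judged by minimax regret [3].

**Definition 1** *The* regret *of $\mathbf{x}$ for $w$, and the* minimax regret *of $V\subseteq W$, are*

$$r(\mathbf{x},w)=\max_{\mathbf{y}\in\mathbf{X}}u(\mathbf{y};w)-u(\mathbf{x};w),\qquad MMR(V)=\min_{\mathbf{x}\in\mathbf{X}}\ \sup_{w\in V}\ r(\mathbf{x},w).$$

Suprema are taken in $[0,\infty]$, so $MMR(\emptyset)=0$. They need not be attained.

### 2.2 Recommendation Sets and Queries

The equivalence of [6] has a Bayesian counterpart [7] and was later given a journal treatment [8], both by the same authors. In the Bayesian setting, Cohn, Singh and Durfee [4] showed that no question with $k$ answers has greater value of information than the best choice among $k$ decisions.

The viewpoint we use is familiar in neighboring areas. Finite adaptability in robust optimization covers an uncertainty set by $k$ regions and assigns one decision to each [2]. Agarwal et al. [1, Lemma 4.3] characterize the sets whose regret ratio meets a threshold as those containing a good enough product for every user. For uncertain Markov decision processes, Lutz et al. [5, Proposition 1] show that optimizing over partitions into $k$ parts and over sets of $k$ policies gives the same minimax regret. Their proof also selects one optimal decision per part.

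## 3. OPTIMAL RECOMMENDATION SETS

We now define the two ways of scoring a slate, and prove that a slate optimal for the first is optimal for the second.

### 3.1 Setwise Minimax Regret

When a slate is a final recommendation, each user takes the member that is best for her.

**Definition 2** *The* setwise max regret *of a slate $\mathbf{Z}$ is*

$$SMR(\mathbf{Z},W)=\sup_{w\in W}\ \min_{\mathbf{x}\in\mathbf{Z}}\ r(\mathbf{x},w).$$

*A slate minimizing it is a* minimax optimal recommendation set*, and the minimum is denoted $SMMR(W)$.*

In [6] this quantity is written as the maximum over $\mathbf{y}\in\mathbf{X}$ and $w\in W$ of $\min_{\mathbf{x}\in\mathbf{Z}}[u(\mathbf{y};w)-u(\mathbf{x};w)]$. The two forms agree, since for fixed $w$ both give $\max_{\mathbf{y}\in\mathbf{X}}u(\mathbf{y};w)-\max_{\mathbf{x}\in\mathbf{Z}}u(\mathbf{x};w)$.

### 3.2 Optimal Myopic Elicitation

When a slate $\mathbf{Z}$ is a query, every user answers with a member of $\mathbf{Z}$ that has highest utility for her. Ties may be broken by any rule, or left open so that several answers are possible. Let $W[\mathbf{Z}\to\mathbf{x}]$ be the set of users who may answer $\mathbf{x}$.

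**Definition 3** *The* worst-case regret *of the query $\mathbf{Z}$ is*

$$WR(\mathbf{Z},W)=\max_{\mathbf{x}\in\mathbf{Z}}\ MMR(W[\mathbf{Z}\to\mathbf{x}]).$$

*Its minimum over all slates is denoted $MinWR(W)$.*

**Theorem 1 (Viappiani and Boutilier)** *In the model above, every minimax optimal recommendation set $\mathbf{Z}^*$ satisfies $WR(\mathbf{Z}^*,W)=MinWR(W)$.*

**Proof** Take any slate $\mathbf{Z}$, put $t=WR(\mathbf{Z},W)$, and say that $\mathbf{x}$ *suits* $w$ if $r(\mathbf{x},w)\le t$.

1. For each of the $k$ answers to $\mathbf{Z}$, the definition of $t$ supplies one product that suits all users who may give that answer. Every user gives some answer, so a slate containing these products offers every user something that suits her.

2. That slate has $SMR$ at most $t$, hence so does $\mathbf{Z}^*$, which therefore also offers every user something that suits her.

3. A user's answer to $\mathbf{Z}^*$ has the least regret for her in $\mathbf{Z}^*$, so it suits her. Thus each $\mathbf{x}\in\mathbf{Z}^*$ suits all of $W[\mathbf{Z}^*\to\mathbf{x}]$, and $WR(\mathbf{Z}^*,W)\le t$. ∎

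For an illustration, take $k=2$, two users, and four products with these utilities:

| | $\mathbf{a}$ | $\mathbf{b}$ | $\mathbf{c}$ | $\mathbf{d}$ |
|---|---|---|---|---|
| $w_1$ | 3 | 0 | 2 | 1 |
| $w_2$ | 0 | 3 | 2 | 1 |

The query $\{\mathbf{a},\mathbf{d}\}$ identifies the user, so $t=0$. Step 1 collects $\mathbf{a}$ for the answer $\mathbf{a}$ and $\mathbf{b}$ for the answer $\mathbf{d}$. The resulting slate $\{\mathbf{a},\mathbf{b}\}$ has both $SMR$ and $WR$ equal to zero. Since $SMR(\{\mathbf{a},\mathbf{d}\},W)=2$, the example also shows that an optimal query need not be an optimal recommendation set.

The proof uses nothing about the competing query except that its $k$ answer regions cover $W$. It therefore also gives the following worst-case analogue of [4]; compare [5].

**Corollary 1** *In the same model, if $W=W_1\cup\dots\cup W_k$, then*

$$WR(\mathbf{Z}^*,W)=SMMR(W)\le\max_i MMR(W_i).$$

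*Hence no question with $k$ possible answers has smaller worst-case regret than $\mathbf{Z}^*$.*

**Proof** Steps 1 and 2, applied to the sets $W_i$ with $t=\max_i MMR(W_i)$, give the inequality. Taking the $W_i$ to be the answer regions of $\mathbf{Z}^*$ gives $SMMR(W)\le WR(\mathbf{Z}^*,W)$. Step 3 with $t=SMMR(W)$ gives the reverse inequality. ∎

### 3.3 Alternative Conventions

Two conventions are left informal in [6]. We check that nothing is lost by the way we fixed them.

**Strict preferences** In [6], answer regions are defined by strict inequalities and treated as a partition of $W$, with full-dimensional ties set aside. If the strict regions do partition $W$, or tied users are assigned to any of their favorites, Theorem 1 applies as it stands.

One could instead read the strict inequalities literally, so that tied users belong to no region. The conclusion still holds in the setting of [6], where $W$ is a convex subset of a Euclidean space, $u$ is linear in $w$, and no two distinct products are tied throughout $W$. The users who are not indifferent between two given products then form a relatively open subset of $W$. This subset is dense, because a segment from a tied user to an untied user contains only one tied point. Intersecting over the finitely many pairs shows that the strict regions of any slate have dense union.

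In Step 1, the users suited by some collected product form a closed subset of $W$, since $r(\mathbf{x},\cdot)$ is continuous. This subset contains the dense union, so it is all of $W$. Steps 2 and 3 are unchanged.

**Admissible slates** Cardinality $k$ is given in [6] as an example of a restriction on slates. Our proof of Theorem 1 needs only that the products collected in Step 1 lie in some admissible slate. This holds, for instance, if all nonempty sets of at most $k$ products are admissible. It also holds whenever the transformed sets of [6] are admissible, as the original proof requires, because Step 1 may collect exactly those products.

Some such condition is necessary. Suppose that in the example above only $\{\mathbf{c},\mathbf{d}\}$ and $\{\mathbf{a},\mathbf{d}\}$ are admissible. The first is the better recommendation set ($SMR$ of 1 against 2) but the worse query ($WR$ of 1 against 0).

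## 4. COMPARISON OF THE PROOFS

Write $T(\mathbf{Z})$, as in [6], for the set formed by one minimax optimal product from each answer region of $\mathbf{Z}$. Both proofs pass from a query to a collected set and then to $\mathbf{Z}^*$. They differ in what they need along the way.

| | Proof in [6] | Proof in Section 3.2 |
|---|---|---|
| Supporting statements | Observations 4 and 5 (stated without proof), Lemma 1 | None |
| Sets whose answer regions are used | $\mathbf{Z}$, $T(\mathbf{Z})$, $\mathbf{Z}^*$ | $\mathbf{Z}$, $\mathbf{Z}^*$ |
| Intersections of regions | $k^2$ | None |
| Regret calculations | Two expansions over index pairs, compared term by term | One threshold carried through |
| Case distinctions | $i=j$ and $i\ne j$ | None |
| Ties | Set aside | Resolved arbitrarily |

The shorter proof still yields the inequalities that [6] uses elsewhere. With minimax optimal products, Step 1 proves $SMR(T(\mathbf{Z}),W)\le WR(\mathbf{Z},W)$. Applied to any slate $\mathbf{Z}$ with $t=SMR(\mathbf{Z},W)$, Step 3 proves $WR(\mathbf{Z},W)\le SMR(\mathbf{Z},W)$. These are Lemma 1 and Observation 5 of [6], and together they show that the hill-climbing heuristic of that paper never increases setwise max regret.

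The proof in [6] is the simplest earlier proof of Theorem 1 that we know. We did not have access to the proof in the journal version [8], so our comparison does not extend to it.

## 5. CONCLUSIONS

We have given a direct proof that, for a finite product space and error-free answers, a minimax optimal set of $k$ products is a myopically optimal query. Any regret bound guaranteed after a question with $k$ answers can be met by $k$ products, hence by the optimal recommendation set, hence by the user's own selection from that set. The last step depends on the user selecting a best product, and the theorem concerns a single query. We make no claim about noisy answers or optimal sequences of queries.
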